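# Estimation for the bivariate gamma distribution when the pairing is lost: Exact information and efficient estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information about McKay's bivariate gamma distribution survives when the two coordinates are recorded as separate, unmatched lists. The closed-form estimators of Vila and Saulo (2025) and their predecessors all need the matching. We show that the Fisher information of the unmatched data is $nJ$ plus a scalar excess, where $J$ is the usual information matrix with one trigamma value replaced by an explicit series. A non-iterative estimator attains the resulting minimax bound for all parameter values. The excess is bounded exactly when the second shape parameter satisfies $\beta>1$. For $\beta\le1$, where the existing expansions for broken samples do not apply, we obtain its exact asymptotics, including constants. These reveal transitions at $\beta=1$ and $\beta=1/2$. The cost of losing the pairing is evaluated numerically.

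**Keywords.** McKay's bivariate gamma distribution · Broken sample · Fisher information · Asymptotic efficiency.

**Mathematics Subject Classification (2010).** 62F12 · 62B10 · 62H12.

## 1 Introduction

The distribution of McKay (1934) describes a part $X$ and a total $Y=X+Z$, where $X$ and $Z$ are independent gamma variables with a common rate. Zhao et al. (2022) and Nawa and Nadarajah (2023) gave closed-form estimators of its parameters, and Vila and Saulo (2025) embedded these in two large families. Every member involves $Y_i-X_i$ or $X_i/Y_i$. Section 5 of Vila and Saulo introduces the data as two independent univariate samples, yet $X_i/Y_i$ has the required beta law only when both numbers come from the same unit. This raises a question: if the two lists do come from the same units, but the matching is unknown, how well can the parameters be estimated? Unlinked starting and finishing times are data of this kind.

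Such data form a *broken sample* (DeGroot et al., 1971), whose likelihood is a permanent. DeGroot and Goel (1980) and Chan and Loh (2001) studied the normal case, and Bi et al. (2026) studied repeated broken samples. The general theory rests on square integrability of the ratio $L$ between the joint density and the product of its marginals. Bai and Hsing (2005) and Jiao et al. (2025) showed that this condition, together with a spectral gap, decides whether dependence is detectable. The work closest to ours is Harchaoui et al. (2020). Under these and further moment conditions, they expand conditional expectations given a broken sample and identify the leading term as a projection onto additive functions. For McKay's law, $L$ is square integrable only when $\beta>1$.

Our aim is to answer the question on the whole parameter space. We prove that the broken sample has information $nJ+\Delta_n\operatorname{diag}(0,1,0)$, with $J$ explicit and $\Delta_n$ of the following order.

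| $\beta>1$ | $\beta=1$ | $\frac12<\beta<1$ | $\beta=\frac12$ | $\beta<\frac12$ |
|---|---|---|---|---|
| $1$ | $\log\log n$ | $(\log n)^{1-\beta}$ | $(\log n)^{7/2}$ | $n^{\frac{1-2\beta}{1-\beta}}(\log n)^2$ |

In the four divergent cases we find the leading constant, and a single formula covers them all. We know of no earlier sharp asymptotics for the information in a broken sample when $L$ is not square integrable. We also construct an estimator that attains the bound $J^{-1}$.

Section 2 decomposes the score, and Section 3 defines the estimator. Sections 4 and 5 treat the large sample behavior of the information and of the estimator, respectively. Section 6 gives numerical efficiencies, and Section 7 closes the paper.

## 2 The bivariate gamma distribution without its pairing

Let $X\sim\mathrm{Gamma}(\alpha,\gamma)$ and $Z\sim\mathrm{Gamma}(\beta,\gamma)$ be independent, with rate $\gamma$, and let $Y=X+Z$. Write $\theta=(\alpha,\beta,\gamma)^\top$, $\sigma=\alpha+\beta$ and, throughout, $z=y-x$. With $\psi$ the digamma function, the score of one pair is

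$$s_\theta(x,y)=\big(\log(\gamma x)-\psi(\alpha),\ \log(\gamma z)-\psi(\beta),\ \sigma/\gamma-y\big)^\top,\qquad 0<x<y.$$

For $n\ge2$ independent pairs, let $\mathcal G_n$ be generated by the order statistics of the $X_i$ and those of the $Y_i$. Put $S_nh=\sum_ih(X_i,Y_i)$. Passing to a statistic preserves differentiability in quadratic mean, and the new score is the conditional expectation of the old one (Le Cam and Yang, 1988). The information in the broken sample is therefore

$$I_n(\theta)=\operatorname{Var}\big(\mathbb E[S_ns_\theta\mid\mathcal G_n]\big).$$

If $h$ is *additive*, meaning $h=h_1(x)+h_2(y)$, then $S_nh$ is $\mathcal G_n$-measurable. Only the second coordinate of $s_\theta$ is not additive. To analyze it we rescale to $\gamma=1$. Let $\mu,q,\nu$ be the densities of $X,Z,Y$, let $p=\mu(x)q(z)$, and let $L=p/(\mu(x)\nu(y))$. Then

$$pL=c_0\,x^{\alpha-1}y^{1-\sigma}z^{2\beta-2}e^{-z},\qquad c_0=\frac{\Gamma(\sigma)}{\Gamma(\alpha)\Gamma(\beta)^2}.\tag{1}$$

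Let $\mathcal L_k^a$ denote the Laguerre polynomial $L_k^{(a-1)}$. These polynomials form an orthogonal basis for $\mathrm{Gamma}(a,1)$, with squared norms $(a)_k/k!$. Recall that $X/Y$ is independent of $Y$ and distributed as $B\sim\mathrm{Beta}(\alpha,\beta)$. We use the classical relations (see Eagleson, 1964)

$$\mathbb E\,\mathcal L_k^\sigma(x+Z)=\mathcal L_k^\alpha(x),\qquad \mathbb E\,\mathcal L_k^\alpha(yB)=\lambda_k^2\mathcal L_k^\sigma(y),\qquad \lambda_k^2=\frac{(\alpha)_k}{(\sigma)_k}.\tag{2}$$

The canonical correlations $\lambda_k$ decrease to zero, and $\mathbb E L=\sum_k\lambda_k^2$ is finite exactly when $\beta>1$.

Differentiating $\mathbb E[Y^t\mathcal L_k^\sigma(Y)]=\Gamma(\sigma+t)(-t)_k/(\Gamma(\sigma)k!)$ at $t=0$ gives

$$b_0(y):=\log y-\psi(\sigma)=-\sum_{k\ge1}\frac{(k-1)!}{(\sigma)_k}\mathcal L_k^\sigma(y).$$

Set $\mathcal Th(y)=\mathbb E\,h(yB+Z)$, with $B$ and $Z$ independent, and $b=\sum_{j\ge0}\mathcal T^jb_0$. By (2), this series converges in $L^2(\nu)$, and

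$$\eta(x,y):=b(y)-\mathbb E\,b(x+Z)=\sum_{k\ge1}\frac{(k-1)!}{(\sigma)_k-(\alpha)_k}\big[\mathcal L_k^\alpha(x)-\mathcal L_k^\sigma(y)\big].$$

We have $\mathbb E[\eta\mid X]=0$ and $\mathbb E[\eta\mid Y]=(b-\mathcal Tb)(Y)=b_0(Y)$. The function $\log z-\psi(\beta)$ has the same two conditional means. Hence

$$\phi:=\log z-\psi(\beta)-\eta\qquad\text{satisfies}\qquad\mathbb E[\phi\mid X]=\mathbb E[\phi\mid Y]=0.\tag{3}$$

Thus $\eta$ is the additive projection of the score for $\beta$. Its variance is

$$\tau=\mathbb E[b(Y)b_0(Y)]=\sum_{k\ge1}\frac{(k-1)!}{k\,[(\alpha+\beta)_k-(\alpha)_k]}.\tag{4}$$

Since $\psi'(\beta)=\sum_k(k-1)!/(k(\beta)_k)$, we have $1/\beta<\tau<\psi'(\beta)$. In particular, $\phi\ne0$.

We also need pointwise bounds. Fix $0<\epsilon<\min(\beta,1)$. Let $Y^{(0)}=y$ and $Y^{(j)}=B_jY^{(j-1)}+Z_j$, with independent copies of $B$ and $Z$, and put $\Pi_j=B_1\cdots B_j$. For $j\ge1$,

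$$0\le\partial_y\log Y^{(j)}=\Pi_j/Y^{(j)}\le\min\{1/y,\Pi_j/Z_j\}\le y^{\epsilon-1}(\Pi_j/Z_j)^\epsilon .$$

So $0\le(\mathcal T^jb_0)'(y)\le y^{\epsilon-1}(\mathbb EB^\epsilon)^j\,\mathbb EZ^{-\epsilon}$. Each $\mathcal T^jb_0$ has $\nu$-mean zero, so the series for $b$ converges locally uniformly in $(\alpha,\beta,y)$. Moreover, $b-b_0$ is Lipschitz as a function of $y^\epsilon$. It follows that $\eta$ is continuous in the parameters and that, with $C$ locally uniform in them,

$$|\eta|\le C(1+|\log y|+y),\qquad |\eta|\le C(1+z)x^{\epsilon-1}\quad(x\ge1).\tag{5}$$

Using the first bound for $x<1$ and the second for $x\ge1$ gives

$$\phi^2\le C\ell(z),\qquad \ell(z)=(1+|\log z|+z)^2.\tag{6}$$

For general $\gamma$, let $\tilde s_\theta$ be $s_\theta$ with its second coordinate replaced by $\eta(\gamma x,\gamma y)$. By (3),

$$I_n=nJ+\Delta_n\operatorname{diag}(0,1,0),\qquad
J=\begin{pmatrix}\psi'(\alpha)&0&-1/\gamma\\0&\tau&-1/\gamma\\-1/\gamma&-1/\gamma&\sigma/\gamma^2\end{pmatrix},\tag{7}$$

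where $J=\mathbb E[\tilde s_\theta\tilde s_\theta^\top]=\mathbb E[\tilde s_\theta s_\theta^\top]$ and

$$\Delta_n=\operatorname{Var}\big(\mathbb E[S_n\phi\mid\mathcal G_n]\big)$$

does not depend on $\gamma$. The matrix $J$ is positive definite because $\psi'(\alpha)>1/\alpha$ and $\tau>1/\beta$. Replacing $\tau$ by $\psi'(\beta)$ gives the information of one intact pair.

## 3 New estimators from unpaired data

Apply the gamma estimator of Ye and Chen (2017) to the first list, and then match the two means:

$$\tilde\gamma=\big(\overline{X\log X}-\overline X\ \overline{\log X}\big)^{-1},\qquad\tilde\alpha=\tilde\gamma\,\overline X,\qquad\tilde\beta=\tilde\gamma\,(\overline Y-\overline X).$$

These estimators are positive almost surely, and they are $\sqrt n$-consistent by the delta method. Round them up to the grid $n^{-1/2}\mathbb Z^3$ and call the result $\tilde\theta$. Our estimator is Le Cam's one-step correction

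$$\widehat\theta=\tilde\theta+J(\tilde\theta)^{-1}\,n^{-1}S_n\tilde s_{\tilde\theta}.\tag{8}$$

Since $\tilde s_\theta$ is additive, $\widehat\theta$ does not use the pairing.

## 4 Large sample properties: The information

Take $\gamma=1$ and define

$$R_n=\mathbb E\Big[\phi^2\frac{nL}{n+L}\Big].$$

For $\beta\le1$ we will show that $\Delta_n\sim R_n\sim r_n$, where

$$r_n=\begin{cases}
\dfrac{\pi^2\alpha}{6}\log\log n,&\beta=1,\\[2mm]
\dfrac{c_0V}{1-\beta}(\log n)^{1-\beta},&\frac12<\beta<1,\\[2mm]
\dfrac{256}{105}\,c_0(\log n)^{7/2},&\beta=\frac12,\\[2mm]
c_1n^\kappa(\log n)^2,&\beta<\frac12.
\end{cases}\tag{9}$$

Here $\kappa=(1-2\beta)/(1-\beta)$,

$$V=\Gamma(2\beta-1)\big\{\psi'(2\beta-1)+[\psi(2\beta-1)-\psi(\beta)]^2\big\},$$

$$c_1=\frac{\pi\,\Gamma(\sigma)^{1-\kappa}\,\Gamma(\alpha\kappa+\beta)}{(1-\beta)^3\sin(\pi\kappa)\,\Gamma(\alpha)\,\Gamma(\beta)^{2-\kappa}\,\kappa^{\alpha\kappa+\beta}}.$$

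Below, $C$, $c$ and $A$ are positive constants depending on $(\alpha,\beta)$. Integrals without a stated measure are Lebesgue integrals.

### 4.1 Obtaining a lower bound

We test the score against a quadratic statistic, of the type used by Harchaoui et al. (2020) and Jiao et al. (2025).

**Lemma 4.1.** *For all $\beta>0$, $\Delta_n\ge R_n/10$. If $R_n\to\infty$, then $\Delta_n\ge(1-o(1))R_n$.*

*Proof.* Put $H=\phi\,nL/(n+L)$, extended by zero off the support. Then

$$\|H\|_{\mu\otimes\nu}^2+n^{-1}\mathbb EH^2=R_n.$$

Let $H^\circ$ be $H$ centered in each variable under $\mu\otimes\nu$. The difference $H-H^\circ$ is the sum of a function of $x$ and a function of $y$, each of norm at most $\sqrt{R_n}$. Hence $\mathbb E(H^\circ)^2\le\mathbb EH^2+8\sqrt nR_n$.

The statistic $T=\sum_{i,j}H^\circ(X_i,Y_j)$ is $\mathcal G_n$-measurable, and its off-diagonal part is a degenerate U-statistic. Therefore $\operatorname{Cov}(T,S_n\phi)=nR_n$ and

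$$\operatorname{Var}T\le n^2\big[(1+8n^{-1/2})R_n+|E_n|\big],\qquad E_n=\mathbb E[H^\circ(X_1,Y_2)H^\circ(X_2,Y_1)].$$

Since $\Delta_n\ge n^2R_n^2/\operatorname{Var}T$ and $|E_n|\le R_n$, the first claim follows.

Let $h_{kl}$ be the coefficients of $H^\circ$ in the orthonormal product Laguerre basis. By (2), $E_n=\sum_{k,l\ge1}\lambda_k\lambda_lh_{kl}h_{lk}$. Each fixed $h_{kl}$ is bounded in $n$, because $|H|\le|\phi|L$. Thus, for every $m$,

$$|E_n|\le\sum_{k,l\le m}h_{kl}^2+\lambda_mR_n=O(1)+\lambda_mR_n.$$

If $R_n\to\infty$, this gives $E_n=o(R_n)$. ∎

### 4.2 Exchanging partners

The number $\sqrt{\Delta_n}$ is the supremum of $\mathbb E[F\,S_n\phi]$ over bounded $\mathcal G_n$-measurable $F$ with mean zero and $\mathbb EF^2\le1$. Fix such an $F$; all estimates below are uniform in it. Its first three Hoeffding kernels, as a function of the independent pairs, satisfy

$$n\|f_1\|^2+\binom n2\|f_2\|^2+\binom n3\|f_3\|^2\le1,\qquad \mathbb E[F\,S_n\phi]=n\,\mathbb E[f_1\phi].\tag{10}$$

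For $\max(x,x')<\min(y,y')$, write

$$\square f=f(x,y)+f(x',y')-f(x,y')-f(x',y).$$

The conditional mean of $F$ given two or three pairs is unchanged when two of them exchange their $y$-coordinates. Consequently, for every third pair $u$,

$$\square f_1=f_2\big((x,y'),(x',y)\big)-f_2\big((x,y),(x',y')\big),\tag{11}$$

$$\square f_2(\cdot,u)=f_3\big((x,y'),(x',y),u\big)-f_3\big((x,y),(x',y'),u\big).\tag{12}$$

Identity (11) forces $f_1$ to be nearly additive. To quantify this, put

$$w_0=x^{\alpha-1}(y\wedge1)^\alpha e^{-x-y}\min\{[z(1+x)]^{\beta-1},y^{\beta-1}\}.$$

Set $w=x^\alpha w_0$ on $N=\{x\ge1,\ z\le x\}$, and $w=w_0$ elsewhere. For any fixed $t\in(0,1/2)$,

$$w\ge w_0\ge c_t\,y^{-A}e^{-x-y}\qquad\text{if }x\ge t\text{ and }ty\le x\le(1-t)y.\tag{13}$$

**Lemma 4.2.** *We can write $f_1=g+a_1(x)+a_2(y)$, with $a_1,a_2$ bounded, so that*

$$\int g^2w\le\frac C{n^2},\qquad\int\frac{a_1^2\,\mu}{(1+x)^\alpha}+\int\frac{a_2^2\,\nu}{(1+y)^\alpha}\le\frac Cn.$$

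*Proof.* Let $m=\min\{p(x,y)p(x',y'),\,p(x,y')p(x',y)\}$. By (10) and (11),

$$\int(\square f_1)^2m\le4\|f_2\|^2\le Cn^{-2}.\tag{14}$$

*Step 1: the decomposition.* Let $K_y$ be the probability density proportional to $x'^{\,\alpha-1}$ on $(0,(y\wedge1)/2)$. Let $M_x$ be the uniform density on $(\lfloor x\rfloor+2,\lfloor x\rfloor+3)$. Define

$$g(x,y)=\iint\square f_1\,K_y(x')M_x(y')\,dx'dy',\qquad h(x,y)=\iint f_1(x',y')K_y(x')M_x(y')\,dx'dy'.$$

If $x<y$, then either $K_y=K_1$ or $M_x=M_0$. So $h(x,y)=h(x,1)+h(0,y)-h(0,1)$, and the decomposition holds with

$$a_1(x)=\int f_1(x,y')M_x(y')\,dy'-h(x,1),$$

$$a_2(y)=\int f_1(x',y)K_y(x')\,dx'-h(0,y)+h(0,1).$$

Antisymmetry in $y,y'$ also gives $\int g(x,y)M_x(y)\,dy=0$.

On the range of integration, $y'-x\asymp1$, $y'-x'\asymp1+x$ and $y-x'\asymp y$. Hence $m\asymp w_0(x,y)K_y(x')M_x(y')$. Jensen's inequality and (14) yield $\int g^2w_0\le Cn^{-2}$.

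*Step 2: the larger weight on $N$.* For $(x,y)\in N$, average instead over $x'$ uniform on $(x/4,x/2)$ and $y'\sim M_x$. Since $\square g=\square f_1$ and $g(x,y')$ averages to zero, $g(x,y)$ is the average of

$$\square f_1+g(x',y)-g(x',y').$$

Now $m\asymp w(x,y)\cdot4/x$, so (14) controls the first term.

For the other two terms, note that $w\le Cx^Ae^{-x-y}$ on $N$, that $x\ge2x'$, and that $x\ge y'-3$. After Jensen's inequality and integration of the unused variables, $g(x',y)^2$ carries weight at most $Cy^Ae^{-2x'-y}$. Likewise, $g(x',y')^2$ carries weight at most $Cy'^{\,A}e^{-2x'-y'}$. Both points lie in a region covered by (13), where these weights are at most $Cw_0$. Step 1 therefore bounds both terms.

*Step 3: the additive part.* By Jensen's inequality, each term of $a_1,a_2$ contributes an integral of $f_1^2$ against a density. For the two leading terms we have $\mu(x)\asymp p(x,y')$ and $\nu(y)(1+y)^{-\alpha}K_y(x')\asymp p(x',y)$. The term $h(x,1)$ gives a density $O(x'^{\,\alpha-1}e^{-y'}/y')$ on $\{x'<1/2,\ y'>2\}$. The other two give $O(x'^{\,\alpha-1})$ on $\{x'<1/2,\ 2<y'<3\}$. All these densities are at most $Cp$, and $\|f_1\|^2\le1/n$. ∎

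By (3), $\mathbb E[F\,S_n\phi]=n\,\mathbb E[g\phi]$. Lemma 4.2 also gives $\int g^2(1+y)^{-\alpha}p\le C/n$. Define

$$\Omega_n=\min\{p^2/w,\ n(1+y)^\alpha p\}.$$

Applying the Cauchy–Schwarz inequality separately where each expression is the smaller, we get, for any $\zeta$,

$$n\,|\mathbb E[g\zeta]|\le C\Big(\int\zeta^2\,\Omega_n\Big)^{1/2}.\tag{15}$$

Direct substitution gives

$$\frac{p^2}{w}\le C\begin{cases}
x^{\alpha-1}y^{\beta-1-\alpha}(1+y)^{\alpha+1}e^{-y/2},&z>x,\\
x^{-1}z^{\beta-1}+x^{-\beta}z^{2\beta-2},&z\le x<1,\\
x^{-\beta}e^{-z}(z^{\beta-1}+z^{2\beta-2}),&(x,y)\in N.
\end{cases}\tag{16}$$

The first line is always integrable against $\ell(z)$. If $\beta>1$, all three are, and (6) and (15) give

$$\sup_n\Delta_n<\infty\qquad(\beta>1).\tag{17}$$

If $\beta\le1$, put $\bar\nu(x)=(1+x)^\alpha\nu(x)$. Then (16) gives

$$\Omega_n\le Cx^{-\beta}(1+z)e^{-z}z^{\beta-1}\min\{z^{\beta-1},n\bar\nu(x)\}\qquad(z\le x).\tag{18}$$

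### 4.3 Locating the excess information

Let $\beta\le1$ and fix a small $\delta>0$. The symbol $\varepsilon$ denotes any quantity with $\lim_{\delta\downarrow0}\limsup_n|\varepsilon|=0$. Put

$$t_n^0=\log\log n,\qquad t_n^\pm=\log n\pm\sqrt{\log n}.$$

We define a region $D$ and a splitting $\phi=\phi_1+\phi_2+\phi_3$, in which $\phi_3$ is the remainder.

- **Case I ($\frac12<\beta\le1$).** Take $D=\{t_n^0\le x\le t_n^-,\ \delta\le z\le1/\delta\}$. Set $\phi_1=0$ and $\phi_2=(\log z-m_\delta)1_D$, where $m_\delta=\mathbb E[\log Z\mid\delta\le Z\le1/\delta]$.
- **Case II ($\beta=\frac12$).** Take $D=\{t_n^0\le x\le t_n^-,\ e^{2(x-t_n^-)}\le z\le1\}$. Set $\phi_1=0$ and $\phi_2=\phi1_D$.
- **Case III ($\beta<\frac12$).** With $z_n=n^{-1/(1-\beta)}$, take $D=\{x\in[\delta,1/\delta],\ z/z_n\in[\delta,1/\delta]\}$. Set $\phi_1=\phi1_DL/(n+L)$ and $\phi_2=\phi1_Dn/(n+L)$.

In each case, for large $n$, we have $x\ge\delta$ and $z\le1/\delta$ on $D$. Moreover, $\sup_Dz/x\to0$.

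**Lemma 4.3.** *Both $\mathbb E[\phi^21_D\,nL/(n+L)]$ and $n\,\mathbb E\phi_1^2+\mathbb E[\phi_2^2L]$ equal $(1+\varepsilon)r_n$. Also, $\int\phi_3^2\,\Omega_n=\varepsilon r_n$.*

*Proof.* The set $\{z>x\}$ contributes $O(1)$ to the last integral, so we may use (6) and (18).

In Cases I and II, the range $x>t_n^+$ contributes $O\big(n\int_{t_n^+}^\infty\bar\nu\big)=o(1)$. In these two cases, uniformly on $D$, we also have $L=o(n)$, $\eta\to0$ by (5), and $pL\sim c_0x^{-\beta}z^{2\beta-2}e^{-z}$ by (1).

*Case I.* As $\delta\to0$, $m_\delta\to\psi(\beta)$. Both main terms are therefore

$$(1+\varepsilon)\,c_0\int_0^\infty(\log z-\psi(\beta))^2z^{2\beta-2}e^{-z}dz\int_{t_n^0}^{t_n^-}x^{-\beta}dx=(1+\varepsilon)r_n.$$

The first integral equals $V$, and at $\beta=1$ we have $c_0V=\pi^2\alpha/6$.

For the remainder, use the first entry of the minimum in (18). The ranges $x<t_n^0$ and $t_n^-<x<t_n^+$ contribute $o(r_n)$. The rest of $D^c$ contributes $\varepsilon r_n$, since there $z\notin[\delta,1/\delta]$. On $D$, $\sup|\phi_3|=\varepsilon$ and $\int_D\Omega_n\le Cr_n$.

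*Case II.* On $D$, $\phi=\log z+O(1)$. Both main terms are asymptotic to

$$c_0\int_{t_n^0}^{t_n^-}x^{-1/2}\,\tfrac83(t_n^--x)^3dx\sim\tfrac83\cdot\tfrac{32}{35}\,c_0(\log n)^{7/2}=r_n.$$

For the remainder, fix $x\le t_n^+$ and put $z_*=\min\{1,(n\bar\nu(x))^{-2}\}$. Apart from the factor $x^{-1/2}$, the $z$-integral over $(0,z_*)\cup(1,\infty)$ is $O(1+\log^2z_*)$. Over a subinterval of $(z_*,1)$ of logarithmic length $h$, it is $O(h(1+\log^2z_*))$.

Now $|\log z_*|\le C(\log n+|\log x|)$, so the range $x<t_n^0$ contributes $O\big((t_n^0)^{1/2}\log^3n\big)$. For $x\ge t_n^0$, the part of $(z_*,1)$ outside $D$ has $h=O(\sqrt{\log n})$, so this range contributes $O(\log^3n)$. Both amounts are $o(r_n)$.

*Case III.* The two main terms coincide. Substitute $z=z_nv$ and use $nz_n^\beta=n^\kappa$. After division by $n^\kappa\log^2n$, they converge to

$$\frac1{(1-\beta)^2\Gamma(\beta)}\iint_{[\delta,1/\delta]^2}\frac{\mu(x)\,v^{\beta-1}}{1+\Gamma(\beta)\nu(x)v^{1-\beta}}\,dv\,dx.$$

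As $\delta\to0$, this tends to

$$\frac{\pi}{(1-\beta)^3\sin(\pi\kappa)\Gamma(\beta)^{2-\kappa}}\int\mu\,\nu^{\kappa-1}=c_1.$$

With the same normalization, the remainder integrand is at most

$$Cx^{-\beta}(1+\log^2v)\,v^{\beta-1}\min\{v^{\beta-1},\bar\nu(x)\}.$$

Its $v$-integral is $O\big(x^{-\beta}\bar\nu^\kappa(1+\log^2\bar\nu)\big)$. This is integrable in $x$: it decays exponentially at infinity, and near zero it is $x^{\alpha\kappa+\beta-1}$ up to logarithms. So the integral outside $[\delta,1/\delta]^2$ tends to zero with $\delta$. ∎

### 4.4 Obtaining the sharp upper bound

By (15) and Lemma 4.3, $n|\mathbb E[g\phi_3]|\le\varepsilon\sqrt{r_n}$. The other two pieces must be bounded without losing a constant factor. In this subsection, $C$ and the constants in $\asymp$ may depend on $\delta$.

**The piece $\phi_1$.** It occurs only in Case III. There $D$ lies in a fixed compact subset of $(0,\infty)^2$, and both conditional means of $|\phi_1|$ are $O(z_n^\beta\log n)$. By Lemma 4.2,

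$$n|\mathbb E[(a_1+a_2)\phi_1]|\le C\sqrt n\,z_n^\beta\log n=o(\sqrt{r_n}).$$

Hence

$$n|\mathbb E[g\phi_1]|\le\sqrt n\|f_1\|\,(n\,\mathbb E\phi_1^2)^{1/2}+o(\sqrt{r_n}).\tag{19}$$

**The piece $\phi_2$.** Let $Q_x$ be the density of $u=(x',y')=(xB,x+Z)$. Here $B$ and $Z$ are independent and conditioned to lie in $[\delta,1-\delta]$ and $[\delta,1/\delta]$, respectively. For $(x,y)\in D$ and $u$ in the support of $Q_x$,

$$Q_x\le C/x,\qquad p(x',y')\asymp p(x',y)\asymp\nu(x)/x,\qquad p(x,y')\asymp\mu(x).\tag{20}$$

Since $y/x\to1$ uniformly on $D$, we also have the sharper bound

$$Q_x(x',y')\le(1+\varepsilon)\frac{p(x,y')\,p(x',y)}{\mu(x)\nu(y)}.\tag{21}$$

By (11),

$$g(x,y)=f_2\big((x,y'),(x',y)\big)-f_2\big((x,y),u\big)+g(x',y)+\big[g(x,y')-g(x',y')\big].$$

Integrate this against $\phi_2(x,y)p(x,y)Q_x(u)$, and write the result as $\mathbb E[g\phi_2]=T_1-T_2+T_3+T_4$.

*The term $T_1$.* For large $n$, $y-x<\delta x\le y'-x'$ on the domain of integration. Interchanging the two arguments of $f_2$ reverses this inequality. As $f_2$ is symmetric, the domain carries at most half of $\|f_2\|^2$. The Cauchy–Schwarz inequality and (21) give

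$$|T_1|\le(1+\varepsilon)\,\frac{\|f_2\|}{\sqrt2}\,\big(\mathbb E[\phi_2^2L]\big)^{1/2}.$$

*The term $T_3$.* We have $|\phi_2|\le C\sqrt{\ell(z)}$. After integrating out $x$ and $y'$, $g(x',y)$ is integrated against a density of modulus at most $C\mu(y)/y$. This density is supported in a region covered by (13), on which $x'\le(1-\delta)y$. Its square divided by $w$ is at most $Cy^Ae^{-\delta y}$, which is integrable. Lemma 4.2 gives $nT_3=O(1)$.

*The terms $T_2,T_4$ in Cases II and III.* Let $\Lambda_n$ be the integral of $x^{-\beta}$ over the $x$-range of $D$. In these two cases $1+\Lambda_n=o(r_n)$. By (20),

$$T_2^2\le C\|f_2\|^2\,\mathbb E[\phi_2^2/\nu(X)]\le Cn^{-2}\Lambda_n.$$

The part of $T_4$ containing $g(x',y')$ is $O(1/n)$, exactly as for $T_3$. The part containing $g(x,y')$ has density at most $Cp(x,y')$, with $\delta\le y'-x\le1/\delta$. By (16) and Lemma 4.2, it is $O(\sqrt{1+\Lambda_n}/n)$. Thus $n(|T_2|+|T_4|)=o(\sqrt{r_n})$.

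*The terms $T_2,T_4$ in Case I.* Here $\Lambda_n\asymp r_n$, so a further cancellation is needed. The choice of $m_\delta$ makes $\int\phi_2(x,y)p(x,y)\,dy=0$ for every $x$. Any integrand that does not involve $y$ therefore contributes zero. In particular, $T_4=0$.

For $T_2$, draw a third pair $u''=(x'',y'')$ uniformly from $(y'/4,y'/2)\times(y'+1,y'+2)$. For large $n$ we have $x''<2x/3$, so (12) applies to $(x,y)$ and $u''$. After discarding the two terms free of $y$, we may replace $f_2((x,y),u)$ by

$$f_2\big((x'',y),u\big)+f_3\big((x,y''),(x'',y),u\big)-f_3\big((x,y),u'',u\big).$$

The joint signed density of the six variables is at most $C\mu(x)/x^2$ in modulus. For each $x$, its support has volume $O(x^2)$. For either $f_3$ term, the product of the three $p$-densities is $\asymp\mu(x)\nu(x)^2/x^2$. Each of these terms thus has square at most

$$C\|f_3\|^2\int_{t_n^0}^{t_n^-}\frac{\mu}{\nu^2}\le Cn^{-3}e^{t_n^-}=o(n^{-2}).$$

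For the $f_2$ term, integrate out $x$ and $y''$. The resulting density is at most $C\mu(y)/y^2$, on a set of volume $O(y^2)$ for each $y$. There $p(x'',y)p(u)\asymp\nu(y)^2/y^2$. This term therefore has square at most

$$C\|f_2\|^2\int_1^\infty\frac{\mu^2}{\nu^2}\le Cn^{-2}\int_1^\infty y^{-2\beta}dy=O(n^{-2}),$$

because $\beta>1/2$. Hence $nT_2=O(1)$.

In all three cases we have now shown that

$$n|\mathbb E[g\phi_2]|\le(1+\varepsilon)\frac{n\|f_2\|}{\sqrt2}\big(\mathbb E[\phi_2^2L]\big)^{1/2}+o(\sqrt{r_n}).\tag{22}$$

By (10), $n\|f_1\|^2+n^2\|f_2\|^2/2\le n/(n-1)$. Add (19), (22) and the bound for $\phi_3$, and apply the Cauchy–Schwarz inequality and Lemma 4.3. This gives $\mathbb E[F\,S_n\phi]\le(1+\varepsilon)\sqrt{r_n}$. Letting $\delta\to0$, we obtain $\limsup\Delta_n/r_n\le1$.

Conversely, Lemma 4.3 gives $\liminf R_n/r_n\ge1$, and Lemma 4.1 then gives $\liminf\Delta_n/R_n\ge1$. For $\beta>1$, we use (17) and $\Delta_n\ge R_n/10\ge R_1/10>0$. This proves the main result.

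**Theorem 4.4 (Information in the broken sample).** *For all $\alpha,\beta,\gamma>0$, the information is $I_n=nJ+\Delta_n\operatorname{diag}(0,1,0)$, with $J$ given by (4) and (7). If $\beta>1$, then $\Delta_n$ stays between two positive constants. If $\beta\le1$, then*

$$\Delta_n\sim\mathbb E\Big[\phi^2\frac{nL}{n+L}\Big]\sim r_n,$$

*with $r_n$ as in (9). In every case, $I_n/n\to J$.*

**Remark 4.5.** The two transitions have different causes. For $1/2<\beta\le1$, the excess comes from large observations, with $x$ up to about $\log n$. For $\beta<1/2$, it comes from near ties between the lists, at distance about $n^{-1/(1-\beta)}$. The square-integrability criterion does not distinguish these two ranges, since $\mathbb EL=\infty$ in both.

## 5 Large sample properties: The estimators

Let $\theta_n=\theta+O(n^{-1/2})$ be deterministic. By (5), $\tilde s_\theta$ is continuous in $\theta$ and has the local envelope $C(1+|\log x|+|\log y|+y)$. Dominated convergence gives $\operatorname{Var}_\theta(\tilde s_{\theta_n}-\tilde s_\theta)\to0$. Writing $p_\theta$ for the density of one pair, it also gives

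$$\mathbb E_\theta\tilde s_{\theta_n}=-\int\tilde s_{\theta_n}(p_{\theta_n}-p_\theta)=-J(\theta_n-\theta)+o(n^{-1/2}).$$

Hence

$$n^{-1/2}S_n\tilde s_{\theta_n}=n^{-1/2}S_n\tilde s_\theta-J\sqrt n(\theta_n-\theta)+o_P(1).$$

With arbitrarily high probability, $\tilde\theta$ lies among a bounded number of grid points within $O(n^{-1/2})$ of $\theta$. We may therefore substitute it for $\theta_n$. Since $J$ is continuous, (8) yields

$$\sqrt n(\widehat\theta-\theta)=J^{-1}n^{-1/2}S_n\tilde s_\theta+o_P(1).$$

The identity $\mathbb E[\tilde s_\theta s_\theta^\top]=J$ and Le Cam's third lemma show that the centered limit is unchanged under local alternatives.

For the converse, fix $m$. Divide the pairs into blocks of size $m$, reveal the broken sample of each block, and reveal the fewer than $m$ pairs left over. Every $\mathcal G_n$-measurable estimator can be computed from these data. This experiment is locally asymptotically normal with information $I_m/m$. The Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the local asymptotic minimax risk from below by the risk of $N_3(0,(I_m/m)^{-1})$. Letting $m\to\infty$ and using Theorem 4.4, we arrive at the following statement.

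**Theorem 5.1 (Asymptotic normality and efficiency).** *Fix $\theta\in(0,\infty)^3$ and put $\theta_{n,h}=\theta+h/\sqrt n$. For each $h\in\mathbb R^3$, under $\theta_{n,h}$,*

$$\sqrt n(\widehat\theta-\theta_{n,h})\xrightarrow{\ \mathscr D\ }N_3(0,J^{-1}).$$

*For all estimators $\theta_n^*$ based on the broken sample, and every bounded continuous loss $W\ge0$ with symmetric convex sublevel sets,*

$$\sup_{\mathcal H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal H}\ \mathbb E_{\theta_{n,h}}W\big(\sqrt n(\theta_n^*-\theta_{n,h})\big)\ge\int W\,dN_3(0,J^{-1}).$$

*The estimator $\widehat\theta$ attains equality.*

## 6 Numerical study

Put $G=\sigma-1/\psi'(\alpha)-1/\tau$. The asymptotic variances of $\widehat\alpha$, $\widehat\beta$ and $\widehat\gamma$ are

$$\frac1{\psi'(\alpha)}+\frac1{\psi'(\alpha)^2G},\qquad\frac1\tau+\frac1{\tau^2G},\qquad\frac{\gamma^2}G.$$

Replacing $\tau$ by $\psi'(\beta)$ gives those of maximum likelihood with the pairing known. Table 1 reports the ratios for the four scenarios of Vila and Saulo (2025). The entries are evaluations of these formulas, not simulations, and they do not depend on $\gamma$.

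**Table 1.** Efficiency of (8) relative to maximum likelihood from paired data.

| $(\alpha,\beta)$ | $\psi'(\beta)$ | $\tau$ | $\widehat\alpha$ | $\widehat\beta$ | $\widehat\gamma$ |
|---|---|---|---|---|---|
| (1.7, 1.5) | 0.935 | 0.744 | 0.786 | 0.545 | 0.685 |
| (3.0, 1.0) | 1.645 | 1.079 | 0.694 | 0.413 | 0.629 |
| (2.5, 4.0) | 0.284 | 0.265 | 0.799 | 0.682 | 0.731 |
| (1.2, 3.5) | 0.330 | 0.312 | 0.895 | 0.757 | 0.801 |

In these scenarios, between 41% and 90% of the efficiency survives the loss of the pairing. The loss is largest for $\beta$. The second scenario lies exactly on the first transition, with $\Delta_n\sim(\pi^2/2)\log\log n$.

## 7 Conclusion

Losing the pairing in McKay's model changes one entry of the limiting information matrix, from $\psi'(\beta)$ to the series (4). A single scoring step from a closed-form start attains the resulting bound. The information beyond the additive part is always of smaller order than $n$, and we determined it exactly to leading order whenever it diverges. The results are asymptotic and pointwise in the parameter. We have not studied the finite-sample behavior of (8), or the regime in which $\beta$ approaches $1$ or $1/2$ as $n$ grows.
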